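# A Sharp Lyapunov-Dimension Bound on Contraction-Certified Input Tubes Under Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control contraction metrics (RCCM) certify tubes around the nominal states and inputs of a disturbed nonlinear system. This paper determines how small the certified input tube can be when the disturbance enters through the actuators. On any compact, shift-invariant family of nominal trajectories, the peak sum of squared semi-axes of the input ellipsoid, per unit disturbance, is at least the Lyapunov (Kaplan–Yorke) dimension of the open-loop variational dynamics. The main result is that this bound is the exact infimum, provided that the linearization along each trajectory is controllable and that the metric and contraction rate may vary over the family. The resulting tubes hold for sufficiently small disturbances, and no periodicity or hyperbolicity is assumed. With one input, the best gain certifiable in this way is the square root of the Lyapunov dimension. In contrast, on a compact set that carries an RCCM and a full-rank input matrix, high-gain feedback achieves a gain arbitrarily close to one. The lower bound also covers some unmatched disturbances, and gives explicit limits on the attitude tubes of a planar VTOL vehicle and a quadrotor in wind.

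**Index Terms.** Planning under uncertainty, robust control, contraction theory, Lyapunov dimension, performance limitations.

## I. Introduction

A planner that works with tubes must leave part of each actuator's range unused, so that the tracking controller can reject disturbances. Zhao et al. [1] compute this reserve from an RCCM that minimizes a bound on the $\mathcal L_\infty$ gain. Under Killing-type assumptions, they prove that their state tube is no larger than one derived from the approach of [2]. This leaves open how much further a richer metric or a better solver could shrink the tubes.

Consider a disturbance of size $\bar w$ added to a single control input. One would expect a reserve of about $\bar w$ to suffice. We show that every RCCM demands at least $\sqrt d\,\bar w$, where $d$ is the Lyapunov dimension of the nominal motion. We also show that $\sqrt d$ is the exact limit for controllable linearizations and small disturbances, once the metric and the rate may vary along the motion. For a frictionless mechanism, $d$ is the full state dimension. For a chaotic attractor, it is typically a fraction.

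### A. Related Work

Control contraction metrics were introduced in [3] and extended to $\mathcal L_2$ gains in [4]. Tubes built from them are used in planning [1], [2] and predictive control [5], [6]. The comparisons in [1] and [6] show that one certificate is at least as tight as another. They do not bound all certificates from below.

For linear systems, the conditions of [1] reduce to the invariant ellipsoid method [7], [8], which is known to be conservative [9]. Measuring an ellipsoid by its trace follows [10]. The closest work is that of Dogadin and Peregudin [11] on periodic linear systems. They show that a time-varying rate captures all periodic invariant ellipsoids, and they optimize a time-averaged trace by an iteration. Its convergence is established for analysis and left open for controller design.

For a linear time-invariant (LTI) plant, the least squared $H_2$ norm from a matched disturbance to the input is twice the sum of the real parts of the unstable poles; see [12] and the related trace identity in [13]. The LTI case of our formula follows quickly from this fact (Remark 3). Bode-type identities also exist for time-varying systems [14], but they concern time averages, whereas a tube must hold at every instant.

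The Lyapunov dimension comes from the study of attractors [15]–[17]. Matrix inequalities give upper bounds on volume growth and dimension [18], [19]. Adapted metrics can recover restoration entropy [20] and uniform Lyapunov exponents [21] exactly. We are not aware of earlier work that identifies the Lyapunov dimension of a nonlinear flow with the optimal value of a tube synthesis problem.

### B. Contribution

Theorem 1 bounds the tubes of every RCCM from below by a Lyapunov dimension. Its proof is a short volume argument in the tradition of [18].

Theorem 2, the main result, shows that this bound is exact for input tubes under matched disturbances, given controllability and a variable rate. The difficulty is to choose one continuous rate that equalizes the control effort along all trajectories at once. We reduce this to a nonlinear eigenvalue inequality, which we solve by a rank dichotomy.

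Two further results use standard constructions. Theorem 3 shows that for integrator chains of equal length, the constant-rate conditions of [1] reach the bound on arbitrary compact sets whenever the Lyapunov dimension is full. Theorem 4 shows that the dimension factor comes from the certificate and is not a physical requirement.

*Organization of the paper.* Section II states the problem. Section III proves the lower bound and its sharpness. Section IV draws the consequences for planning, Section V compares with high-gain feedback, and Section VI gives examples.

*Notations.* We write $\langle X\rangle=X+X^\top$, and $\|\cdot\|$ for the 2-norm. Inequalities between symmetric matrices are in the semidefinite order. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The letter $c$ denotes a positive constant that does not depend on time and may change from line to line.

## II. Problem Statement and Preliminaries

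Consider the smooth system
$$\dot x=f(x)+B(x)u+B_w(x)w,\qquad z=g(x,u),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The disturbance is *matched* if $B_w=B$. The differential dynamics are
$$\dot\delta_x=A\delta_x+B\delta_u+B_w\delta_w,\qquad \delta_z=C\delta_x+D\delta_u,\tag{2}$$
where $A(x,u,w)$ is the Jacobian in $x$ of $f+Bu+B_ww$, $C=\partial g/\partial x$ and $D=\partial g/\partial u$.

After Schur complements, the conditions of [1, Theorem 1] ask for $W(x)>0$, $Y(x)$ and positive constants $\lambda,\mu,\alpha$ such that
$$\begin{gathered}\langle AW+BY\rangle-\dot W+\lambda W+\mu^{-1}B_wB_w^\top\le0,\\ (CW+DY)W^{-1}(CW+DY)^\top\le\alpha\lambda I,\qquad \mu\le\alpha .\end{gathered}\tag{3}$$
They certify the tube $\|z-z^\star\|\le\alpha\bar w$ around a nominal trajectory $(x^\star,u^\star,w^\star)$, when $x(0)=x^\star(0)$ and $\|w-w^\star\|\le\bar w$. We study a larger class of certificates.

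**Definition 1 (Nominal family).** A nominal family is a nonempty compact metric space $\Omega$ with a continuous flow $\omega\mapsto\omega_t$, $t\in\mathbb R$, and a continuous map $(x^\star,u^\star,w^\star)$ on $\Omega$ such that $t\mapsto(x^\star,u^\star,w^\star)(\omega_t)$ solves (1) for every $\omega$.

The matrices in (2) then become continuous functions on $\Omega$. There are two main examples.

- **(F1)** $\Omega\subset\mathbb R^n$ is a compact invariant set of $\dot x=f(x)+B(x)\pi(x)$, with $\pi$ smooth, $u^\star=\pi(x^\star)$ and $w^\star=0$. This covers equilibria, periodic orbits and chaotic attractors. The matrix $A$ does not include the term $B\,\partial\pi/\partial x$.
- **(F2)** $\Omega$ consists of all trajectories on $\mathbb R$ that stay in a given compact set and whose inputs obey a given Lipschitz bound. The flow is the time shift, and the topology is locally uniform convergence.

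**Definition 2 (Variable-rate RCCM).** A variable-rate RCCM on $\Omega$ is a triple of continuous functions $W>0$, $Y$, $\lambda>0$ on $\Omega$, where $W$ has a continuous derivative $\dot W$ along the flow, such that
$$\langle AW+BY\rangle-\dot W+\lambda W+\lambda^{-1}B_wB_w^\top\le0 .\tag{4}$$
It is *strict* if (4) is strict. Its gain is $K=YW^{-1}$, and its *tube matrix* is
$$Z=(C+DK)W(C+DK)^\top .$$

*Remark 1.* Suppose (3) holds on a set containing the values of a nominal family. Multiplying $W$ and $Y$ by $\mu/\lambda$ gives (4), with $Z\le\alpha\mu I\le\alpha^2I$. Conversely, a solution $W(x),Y(x)$ of (4) with constant $\lambda$ and $Z\le\alpha^2I$ gives (3), on setting $\mu=\alpha$ and multiplying $W$ and $Y$ by $\lambda/\alpha$.

The larger class still certifies tubes for the nonlinear system.

**Lemma 1.** *Given a strict variable-rate RCCM on $\Omega$, there is $\bar w_0>0$ with the following property. For every $\omega$, the controller $u=u^\star+K(\omega_t)(x-x^\star)$ ensures*
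$$(x-x^\star)^\top W(\omega_t)^{-1}(x-x^\star)\le\bar w^2,\qquad t\ge0,$$
*whenever $x(0)=x^\star(0)$ and $\|w-w^\star\|\le\bar w\le\bar w_0$. For $z=u$, the deviation $u-u^\star$ therefore lies in the image of the unit ball under $\bar wZ(\omega_t)^{1/2}$.*

*Proof.* Put $e=x-x^\star$, $\tilde w=w-w^\star$ and $V=e^\top W^{-1}e$. Then
$$\dot e=(A+BK)e+B_w\tilde w+O(\|e\|^2+\|e\|\|\tilde w\|).$$
Strictness, compactness and completion of squares give
$$\dot V\le-\lambda(V-\|\tilde w\|^2)-c^{-1}\|e\|^2+c\|e\|^2(\|e\|+\|\tilde w\|).$$
For small $\bar w_0$, the last two terms have a nonpositive sum while $V\le4\bar w_0^2$. Hence $V$ never exceeds $\bar w^2$. ∎

We measure the tube by $\max_\Omega\operatorname{tr}Z$, the peak sum of squared semi-axes per unit disturbance. For a scalar output this is the squared gain bound. The problem is to find its infimum.

### A. Preliminaries

Let $X$ be an invertible $n\times n$ matrix. For $d=i+s\le n$, with $i\ge0$ an integer and $s\in(0,1]$, define
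$$\operatorname{vol}_d(X)=\sigma_1\cdots\sigma_i\,\sigma_{i+1}^s .$$
Set $\operatorname{vol}_0=1$, and $\operatorname{vol}_d=0$ for $d>n$. On $[0,n]$, the function $d\mapsto\log\operatorname{vol}_d(X)$ is concave, vanishes at $0$, and is linear between integers. In particular, $\operatorname{vol}_d(X)<1$ implies $\operatorname{vol}_{d'}(X)<1$ for all $d'>d$.

We use two standard facts [17, Ch. V].

- **(P1)** $\operatorname{vol}_d(X_1X_2)\le\operatorname{vol}_d(X_1)\operatorname{vol}_d(X_2)$. For an integer $j$, $\operatorname{vol}_j(X)$ is the largest factor by which $X$ scales $j$-dimensional volumes.
- **(P2)** If $\dot\Psi=F(t)\Psi$ and $\Psi(0)=I$, then $2\log\operatorname{vol}_j(\Psi(T))$ is at most the integral over $[0,T]$ of the sum of the $j$ largest eigenvalues of $\langle F(t)\rangle$.

**Definition 3 (Lyapunov dimension).** Let $A$ be a continuous square matrix function on $\Omega$. Let $\Phi(t,\omega)$ solve $\dot\Phi=A(\omega_t)\Phi$ with $\Phi(0,\omega)=I$. Then
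$$\dim_L(A)=\inf\Big\{d>0:\ \max_{\omega\in\Omega}\operatorname{vol}_d(\Phi(T,\omega))<1\text{ for some }T>0\Big\}.$$

For a constant $A$ whose eigenvalues have real parts $\chi_1\ge\dots\ge\chi_n$, this is the Kaplan–Yorke number $i+(\chi_1+\dots+\chi_i)/|\chi_{i+1}|$. Here $i$ is the largest index with a nonnegative partial sum, and the value is $n$ if $i=n$.

## III. Lyapunov Dimension and Certified Tubes

We first prove the lower bound for general outputs and disturbances. We then show that it is exact for input tubes under matched disturbances.

### A. A lower bound for every RCCM

Imagine a disturbance $\delta_w=\Delta\delta_z$ that cancels the effect of the controller on some coordinates $L\delta_x$. The Lyapunov dimension of the remaining free motion bounds the tube.

**Theorem 1.** *Let $\Delta$, $L$ and $A_0$ be continuous matrix functions on a nominal family $\Omega$. Suppose that $L$ has full row rank $r$, is continuously differentiable along the flow, and satisfies*
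$$\dot L+L(A+B_w\Delta C)=A_0L,\qquad L(B+B_w\Delta D)=0 .\tag{5}$$
*Then every variable-rate RCCM on $\Omega$ satisfies*
$$\max_\Omega\operatorname{tr}(\Delta Z\Delta^\top)\ge\dim_L(A_0).$$
*In particular, if $B_w=B$ and $z=u$, then $\max_\Omega\operatorname{tr}Z\ge\dim_L(A)$.*

*Proof.* Let $\bar d=\max_\Omega\operatorname{tr}(\Delta Z\Delta^\top)$, $N=\Delta(C+DK)W$ and $W_0=LWL^\top$. By (5),
$$\langle A_0W_0\rangle-\dot W_0=L\big(\langle AW+BY\rangle-\dot W+\langle B_wN\rangle\big)L^\top .$$
Since $\langle B_wN\rangle\le\lambda^{-1}B_wB_w^\top+\lambda N^\top N$, inequality (4) gives
$$\langle A_0W_0\rangle-\dot W_0\le\lambda\,(LN^\top NL^\top-W_0).$$
Put $\Theta=W_0^{-1/2}$, $F=(\dot\Theta+\Theta A_0)\Theta^{-1}$ and $S=NL^\top\Theta$. Then
$$\langle F\rangle=\Theta\big(\langle A_0W_0\rangle-\dot W_0\big)\Theta\le\lambda(S^\top S-I).$$
Because $L^\top W_0^{-1}L\le W^{-1}$, we have $\operatorname{tr}(S^\top S)\le\operatorname{tr}(NW^{-1}N^\top)\le\bar d$. The $j$ largest eigenvalues of $\langle F\rangle$ therefore sum to at most $\lambda(\bar d-j)$.

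Apply (P2), interpolate between integers, and use the boundedness of $\Theta$ and $\Theta^{-1}$. The transition matrix $\Phi_0$ of $A_0$ satisfies
$$\operatorname{vol}_d(\Phi_0(T,\omega))^2\le c\exp\Big((\bar d-d)\int_0^T\lambda(\omega_t)\,dt\Big),\qquad 0\le d\le r.\tag{6}$$
For $d>\bar d$, the right side tends to zero uniformly in $\omega$. Since also $\dim_L(A_0)\le r$, we obtain $\dim_L(A_0)\le\bar d$. For the last assertion, take $L=I$, $\Delta=-I$ and $A_0=A$. ∎

*Remark 2.* Adding finitely many controller states does not avoid the bound. Append them to $x$, treat their derivatives as extra inputs that do not appear in $z$, and pad $L$ with zero columns.

### B. Attaining the bound

In this subsection $B_w=B$ and $z=u$. Write $b(t,\omega)=\Phi(t,\omega)^{-1}B(\omega_t)$.

**Assumption 1.** For each $\omega\in\Omega$ there is $T>0$ such that $\int_0^Tb(t,\omega)b(t,\omega)^\top dt>0$.

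This is controllability of the linearization along each trajectory. By compactness there are $T_c,c_1>0$ such that
$$\int_0^{T_c}b(t,\omega)b(t,\omega)^\top dt\ge c_1I\qquad\text{for all }\omega.\tag{7}$$

Fix numbers $d>d_0>\dim_L(A)$. Lemma 2 gives a reference rate that is suitable on average, and Lemma 3 derives a Gramian estimate from it. Lemma 4 then corrects the rate so that the required bound holds at every point.

**Lemma 2.** *There are a continuous function $a:\Omega\to(0,\infty)$ and a constant $c_0\ge1$ such that, with $\ell(t,\omega)=\int_0^ta(\omega_s)\,ds$,*
$$\operatorname{vol}_j(\Phi(t,\omega))^2\le c_0\,e^{(d_0-j)\ell(t,\omega)}\tag{8}$$
*for all $\omega$, all $t\ge0$ and $j=0,\dots,n$.*

*Proof.* If $d_0>n$, take a constant $a>0$ with $(d_0-n)a\ge2n\max\|A\|$.

Otherwise write $d_0=i+s$ with $s\in(0,1]$. Choose $T$ with $\operatorname{vol}_{d_0}(\Phi(T,\omega))<1$ for all $\omega$, and set
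$$a(\omega)=-\tfrac2T\log\sigma_{i+1}(\Phi(T,\omega)).$$
This is positive because $\sigma_{i+1}^{d_0}\le\operatorname{vol}_{d_0}<1$. The concave function $d\mapsto\log\operatorname{vol}_d$ has supergradient $\log\sigma_{i+1}$ at $d_0$. Hence
$$2\log\operatorname{vol}_j(\Phi(T,\omega))\le(d_0-j)\,T\,a(\omega).$$

For $t\ge T$, let $N=\lfloor t/T\rfloor-1$ and $\tau\in[0,T]$. Split $[0,t]$ at $\tau,\tau+T,\dots,\tau+NT$. The two end pieces have length at most $2T$, so (P1) gives
$$2\log\operatorname{vol}_j(\Phi(t,\omega))\le c+(d_0-j)\,T\sum_{l=0}^{N-1}a(\omega_{\tau+lT}).$$
Averaging over $\tau$ turns the last term into $(d_0-j)\ell(NT,\omega)$. This differs from $(d_0-j)\ell(t,\omega)$ by a bounded amount. Times $t<T$ are covered by enlarging $c_0$. ∎

The same integral defines $\ell(t,\omega)$ for $t<0$, where it is negative.

**Lemma 3.** *For every $\varepsilon>0$ there is $c$ such that, for all $\omega$ and $t\le0$, the matrix $X(t)=\int_t^0e^{-\ell(s,\omega)}b(s,\omega)b(s,\omega)^\top ds$ satisfies*
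$$\det(I+X(t))\le c\,e^{d_0|\ell(t,\omega)|+\varepsilon|t|}.\tag{9}$$

*Proof.* We suppress $\omega$. For $t\ge s$, let $\Psi(t,s)=e^{(\ell(t)-\ell(s))/2}\Phi(t)\Phi(s)^{-1}$. Let $Q$ be obtained from $\Psi^\top\Psi$ by raising all eigenvalues below one to one. By (8),
$$\det Q=\max_{0\le j\le n}\operatorname{vol}_j(\Psi)^2\le c_0e^{d_0(\ell(t)-\ell(s))}.$$
Since $Q\ge\Psi^\top\Psi$ and $Q\ge I$, every $P\ge0$ satisfies
$$\det(I+\Psi P\Psi^\top)\le\det(I+QP)=\det Q\,\det(Q^{-1}+P)\le\det Q\,\det(I+P).\tag{10}$$

Choose $T>0$ with $2^nc_0\le e^{\varepsilon T}$. For $t=-NT$, put $t_i=t+iT$ and
$$X_i=\int_t^{t_i}\Psi(t_i,s)B(\omega_s)B(\omega_s)^\top\Psi(t_i,s)^\top ds .$$
Then $X_0=0$ and $X_N=X(t)$. There is $R\ge1$, independent of $i$, $N$ and $\omega$, such that
$$X_{i+1}\le\Psi(t_{i+1},t_i)X_i\Psi(t_{i+1},t_i)^\top+RI .$$
By (10),
$$\det(I+X_{i+1}/R)\le2^nc_0\,e^{d_0(\ell(t_{i+1})-\ell(t_i))}\det(I+X_i/R).$$
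Multiplying these inequalities gives (9) at $t=-NT$, with $c=R^n$. The remaining times follow from the monotonicity of $X$. ∎

For a continuous $v:\Omega\to(0,\infty)$ and a horizon $H\ge2T_c$, define
$$\begin{aligned}
\mathcal Pv(\omega)&=\int_{-\infty}^0v(\omega_s)\,e^{\ell(s,\omega)}ds,\\
\mathcal G_Hv(\omega)&=\int_0^H\Big(1-\frac sH\Big)\frac{b(s,\omega)b(s,\omega)^\top}{v(\omega_s)\,e^{\ell(s,\omega)}}\,ds,\\
\mathcal E_Hv(\omega)&=\operatorname{tr}\big(B(\omega)^\top[\mathcal G_Hv(\omega)]^{-1}B(\omega)\big).
\end{aligned}$$
The inverse exists by (7). Thus $\mathcal Pv$ is the weight accumulated in the past, and $\mathcal E_Hv$ is a weighted minimum control energy for the future. Both are continuous on $\Omega$ and nondecreasing in $v$. Moreover, $\mathcal E_Hv$ is nonincreasing in $H$.

The next lemma is the central step. It bounds the order-preserving homogeneous map $v\mapsto\sqrt{\mathcal E_Hv\cdot\mathcal Pv}$, in the spirit of nonlinear Perron–Frobenius theory [22].

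**Lemma 4.** *Under Assumption 1, there are a continuous $v>0$ and a finite $H\ge2T_c$ such that*
$$\mathcal E_Hv\cdot\mathcal Pv\le d\,v^2\qquad\text{on }\Omega.\tag{11}$$

*Proof.* Let $a_0=\min a$. Choose $\varepsilon\in(0,a_0]$ so small that
$$\eta:=(d-d_0)a_0-(d+1)\varepsilon>0 .$$
Set $H_j=2T_c+j$, $v_0=1$, and
$$v_{j+1}=\min\Big\{1,\ \max\Big\{\sqrt{\mathcal E_{H_j}v_j\cdot\mathcal Pv_j/d},\ \ \varepsilon\,\mathcal Pv_j\Big\}\Big\}.\tag{12}$$
The functions $v_j$ are continuous and positive. By monotonicity and induction, $v_{j+1}\le v_j$.

If $v_{j+1}<1$ on all of $\Omega$ for some $j$, then (12) and $v_{j+1}\le v_j$ give (11) with $v=v_j$ and $H=H_j$. Otherwise the nested compact sets $\{v_j=1\}$ have a common point $\omega$. We fix this point and derive a contradiction.

**Step 1: the limit along the trajectory.** Suppress $\omega$, and define
$$v(t)=\lim_jv_j(\omega_t),\quad \nu(t)=v(t)e^{\ell(t)},\quad \rho(t)=\int_{-\infty}^t\nu(s)\,ds,\quad y(t)=e^{-\ell(t)}\rho(t).$$
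By dominated convergence, $y(t)=\lim_j\mathcal Pv_j(\omega_t)$. Since $\mathcal Pv_j\le1/a_0\le1/\varepsilon$, equation (12) gives $v_{j+1}\ge\varepsilon\mathcal Pv_j$. Therefore
$$y\le1/\varepsilon,\qquad \nu\ge\varepsilon\rho .\tag{13}$$
The numbers $\mathcal E_{H_j}v_j(\omega)$ are bounded and $v(0)=1$, so (12) forces $\rho(0)>0$. Thus $J=\{t:\rho(t)>0\}$ is an interval $(t_0,\infty)$ with $-\infty\le t_0<0$. By (13), $1/\nu$ is locally bounded on $J$.

Consider the subspace
$$\mathcal V=\Big\{\xi\in\mathbb R^n:\ \int_0^\infty\frac{\|b(s)^\top\xi\|^2}{\nu(s)}\,ds<\infty\Big\}.$$
Let $r=\dim\mathcal V$, and let the columns of $U$ be an orthonormal basis of $\mathcal V$. For $t\in J$, put
$$\beta(t)=U^\top b(t),\qquad \Gamma(t)=\int_t^\infty\frac{\beta\beta^\top}{\nu}\,ds,\qquad E(t)=\operatorname{tr}\big(\beta(t)^\top\Gamma(t)^{-1}\beta(t)\big).$$
By (7), $\Gamma(t)>0$. If $r=0$, we read $\det\Gamma=1$ and $E=0$.

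We claim that, for $t\in J$,
$$\lim_j\mathcal E_{H_j}v_j(\omega_t)\le e^{-\ell(t)}E(t).\tag{14}$$
A change of variables gives $\mathcal E_{H_j}v_j(\omega_t)=e^{-\ell(t)}\operatorname{tr}(b(t)^\top\Gamma_j^{-1}b(t))$, where
$$\Gamma_j=\int_t^{t+H_j}\Big(1-\frac{s-t}{H_j}\Big)\frac{b(s)b(s)^\top}{v_j(\omega_s)e^{\ell(s)}}\,ds .$$
The quadratic forms $\xi^\top\Gamma_j\xi$ increase to $\int_t^\infty\|b^\top\xi\|^2/\nu\,ds$, which is finite exactly on $\mathcal V$.

For a vector $p$, we have $p^\top\Gamma_j^{-1}p=\max_\xi(2p^\top\xi-\xi^\top\Gamma_j\xi)$. The maximizers are bounded because $\Gamma_j\ge\Gamma_0>0$. Any accumulation point $\xi$ of them satisfies
$$0\le\lim_jp^\top\Gamma_j^{-1}p\le2p^\top\xi-\xi^\top\Gamma_i\xi\qquad\text{for every }i.$$
Letting $i\to\infty$ shows that $\xi\in\mathcal V$ and that the limit is at most $p^\top U\Gamma(t)^{-1}U^\top p$. Applying this to the columns of $b(t)$ proves (14).

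**Step 2: a monotone quantity.** Passing to the limit in (12) gives
$$\nu\le\max\big\{\sqrt{E\rho/d},\ \varepsilon\rho\big\}\qquad\text{on }J.\tag{15}$$
At each time, either $E/\nu\ge d\,\nu/\rho$ or $\nu/\rho\le\varepsilon$. In both cases $E/\nu\ge d(\nu/\rho-\varepsilon)$.

The functions $\Gamma$ and $\rho$ are locally Lipschitz on $J$. Almost everywhere, the derivative of $\log\det\Gamma$ is $-E/\nu$, and that of $\log\rho$ is $\nu/\rho$. Hence
$$\det\Gamma(t)\;y(t)^d\,e^{d\,\ell(t)-d\varepsilon t}\quad\text{is positive and nonincreasing on }J.\tag{16}$$
We show that (16) fails in the future if $r\ge d$, and in the past if $r<d$.

**Step 3: the case $r\ge d$.** For $t\ge0$, let $\hat v(t)=\sup_{s\ge t}v(s)$. It lies in $(0,1]$ by (13). Put $S(t)=\Phi(t)^{-\top}U$. On $[t,t+T_c]$ we have $\nu\le c\,\hat v(t)e^{\ell(t)}$. Applying (7) at $\omega_t$ therefore gives
$$\Gamma(t)\ge\frac{S(t)^\top S(t)}{c\,\hat v(t)\,e^{\ell(t)}}.\tag{17}$$

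This has two consequences. First, $\beta=S^\top B$, and $S(S^\top S)^{-1}S^\top$ is an orthogonal projection. So $E\le c\,\hat ve^{\ell}$, and (15) yields
$$v\le\max\big\{c\sqrt{\hat v\,y},\ \varepsilon y\big\}.\tag{18}$$
Second, $U=\Phi^\top S$ and (P1) give $1\le\operatorname{vol}_r(\Phi)^2\det(S^\top S)$. With (8) and (17), it follows that
$$\det\Gamma(t)\ge c^{-1}\hat v(t)^{-r}e^{-d_0\ell(t)}.$$
Insert this in (16), and compare with time $0$. Since $\ell(t)\ge a_0t$, $\hat v\le1$ and $r\ge d$,
$$y(t)^d\le c\,\hat v(t)^re^{-\eta t}\le c\,\hat v(t)^de^{-\eta t}.$$
Now (18) gives $v(t)\le c\,e^{-\eta t/(2d)}\hat v(t)$. For a large $t_1$, we obtain $v(t)\le\hat v(t_1)/2$ for all $t\ge t_1$. This forces $\hat v(t_1)=0$, a contradiction.

**Step 4: the case $r<d$.** For $t\in(t_0,0]$, let $y_*(t)=\min_{[t,0]}y$, which lies in $(0,1/\varepsilon]$. By (13), $1/\nu(s)\le e^{-\ell(s)}/(\varepsilon y_*(t))$ for $s\in[t,0]$. With $X$ as in Lemma 3,
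$$\Gamma(t)=\Gamma(0)+\int_t^0\frac{\beta\beta^\top}{\nu}\,ds\le\frac{c}{y_*(t)}\,U^\top(I+X(t))U .$$
Eigenvalue interlacing gives $\det(U^\top(I+X)U)\le\det(I+X)$. So, by (9),
$$\det\Gamma(t)\le c\,y_*(t)^{-r}e^{d_0|\ell(t)|+\varepsilon|t|}.$$
Insert this in (16), and again compare with time $0$. We obtain
$$y(t)^d\ge c^{-1}\,y_*(t)^r\,e^{\eta|t|},\qquad t\in(t_0,0].\tag{19}$$
Apply (19) at a point of $[t,0]$ where $y$ attains its minimum. This gives $y_*(t)^{d-r}\ge c^{-1}$, so $y$ is bounded away from zero on $(t_0,0]$. A finite $t_0$ would have $y(t_0)=0$, so continuity implies $t_0=-\infty$. Then (19) makes $y$ unbounded, which contradicts (13). ∎

We can now state the main result.

**Theorem 2.** *Let $B_w=B$ and $z=u$, and let $\Omega$ be a nominal family satisfying Assumption 1. Then*
$$\inf\ \max_\Omega\operatorname{tr}Z=\dim_L(A),\tag{20}$$
*where the infimum may be taken over all variable-rate RCCMs on $\Omega$ or over the strict ones. For $m=1$, the infimum of the certified gains is therefore $\sqrt{\dim_L(A)}$.*

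*For a family of type (F1), it suffices to use smooth functions $W(x)$, $Y(x)$, $\lambda(x)$ that satisfy (4) strictly for all $(x,u,w)$ in a neighborhood of $\{(x,\pi(x),0):x\in\Omega\}$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, fix $d>\dim_L(A)$, take $v$ and $H$ from Lemma 4, and set
$$\lambda=v/\mathcal Pv,\qquad \Lambda(t,\omega)=\int_0^t\lambda(\omega_s)\,ds .$$
We use a tapered Gramian, a device familiar from rapid stabilization [23]:
$$W(\omega)=\int_0^H\Big(1-\frac sH\Big)\frac{e^{-\Lambda(s,\omega)}}{\lambda(\omega_s)}\,b(s,\omega)b(s,\omega)^\top ds,\qquad Y=-\lambda^{-1}B^\top .\tag{21}$$
By (7), $W>0$. Along a trajectory,
$$W(\omega_t)=e^{\Lambda(t)}\Phi(t)\Big[\int_t^{t+H}\Big(1-\frac{s-t}H\Big)\frac{e^{-\Lambda(s)}}{\lambda(\omega_s)}\,b(s)b(s)^\top ds\Big]\Phi(t)^\top .$$
Differentiating at $t=0$ gives
$$\dot W=\lambda W+\langle AW\rangle-\lambda^{-1}BB^\top+Q,\qquad Q=\frac1H\int_0^H\frac{e^{-\Lambda(s)}}{\lambda(\omega_s)}\,b(s)b(s)^\top ds>0 .$$
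The left side of (4) thus equals $-Q$, so the RCCM is strict. This part holds for any continuous positive $\lambda$.

It remains to bound the tube. The function $\rho(t)=e^{\ell(t)}\mathcal Pv(\omega_t)$ satisfies $\dot\rho=v(\omega_t)e^{\ell(t)}=\lambda(\omega_t)\rho$. Hence
$$v(\omega_t)e^{\ell(t)}=\mathcal Pv(\omega)\,\lambda(\omega_t)\,e^{\Lambda(t)},$$
and so $W=\mathcal Pv\cdot\mathcal G_Hv$. By (11),
$$\operatorname{tr}Z=\frac{\operatorname{tr}(B^\top W^{-1}B)}{\lambda^2}=\frac{\mathcal E_Hv\cdot\mathcal Pv}{v^2}\le d .$$
This proves (20).

In case (F1), replace $\lambda$ by a polynomial that is uniformly close to it on $\Omega$. As $H$ is finite, this changes $\operatorname{tr}Z$ by an arbitrarily small amount. Formula (21), evaluated along the flow of $f+B\pi$, then defines smooth $W$ and $Y$ near $\Omega$. The strict inequality extends to nearby $(x,u,w)$ by continuity. ∎

*Remark 3.* For a controllable LTI plant and a constant rate, the minimum-energy formula [12], [13] applied to $A+\frac\lambda2I$ gives $\inf\operatorname{tr}Z=\sum_i\max\{0,1+2\chi_i/\lambda\}$. The infimum of this expression over $\lambda$ is the Kaplan–Yorke number. For a nonlinear plant, a constant rate need not come close to (20), as Section VI-A shows.

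*Remark 4.* Theorem 2 optimizes only the input tube. As the infimum is approached, the state tube may grow and the threshold $\bar w_0$ of Lemma 1 may shrink. For a family of type (F2), the metric depends on the planned trajectory and not only on the current state. For $m>1$, the theorem places the best Euclidean radius between $\sqrt{\dim_L(A)/m}$ and $\sqrt{\dim_L(A)}$.

### C. Constant rates on arbitrary compact sets

For one common class of plants, neither a variable rate nor a small disturbance is needed.

**Theorem 3.** *Let $\mathcal X,\mathcal U,\mathcal W$ be compact, and let $z=u$. Suppose that $n=\kappa m$ and that, in suitable coordinates near $\mathcal X$, the plant is*
$$\dot\xi_i=\xi_{i+1}\ \ (i<\kappa),\qquad \dot\xi_\kappa=h(x)+G(x)(u+w),\tag{22}$$
*with $\xi_i\in\mathbb R^m$ and $G$ invertible. Then (3) is feasible on $\mathcal X\times\mathcal U\times\mathcal W$ for every $\alpha>\sqrt\kappa$. If this set contains a nominal family with $\dim_L(A)=n$, then (3) is infeasible for every $\alpha<\sqrt\kappa$.*

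*Proof.* Inequality (4) is invariant under state-dependent linear changes of $\delta_x$. In the coordinates $\zeta_i=\lambda^{\kappa+1-i}G^{-1}\delta_{\xi_i}$, the dynamics (2) become
$$\dot\zeta=(\lambda A_c+R)\zeta+\lambda B_c(\delta_u+\delta_w).$$
Here $(A_c,B_c)$ consists of $m$ integrator chains of length $\kappa$. Before scaling, the remainder is block lower triangular. So $R$ is bounded on the compact set, uniformly in $\lambda\ge1$.

Given $\varepsilon>0$, let $W_c>0$ solve the parametric Lyapunov equation [13]
$$\langle A_cW_c\rangle+(1+\varepsilon)W_c=B_cB_c^\top .$$
With $W=W_c$ and $Y=-B_c^\top$, the left side of (4) is $-\lambda\varepsilon W_c+\langle RW_c\rangle$. This is negative definite for large $\lambda$.

Multiplying the Lyapunov equation by $W_c^{-1}$ and taking traces shows that $Z=B_c^\top W_c^{-1}B_c$ has trace $(1+\varepsilon)n$. The chains are identical and decoupled, so $Z=(1+\varepsilon)\kappa I$. Remark 1 gives feasibility, and Theorem 1 gives the last assertion. ∎

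## IV. Application to Feedback Motion Planning

In [1], the input constraints are tightened by the certified tube. The tube can first be refined for each input by re-optimizing $\lambda$ and $\mu$ with $W$ and $Y$ fixed. The lower bound survives this refinement.

**Corollary 1.** *Let $B_w=B$, and let (3) be imposed on a set containing a nominal family. The bound $\alpha$ for $z=u$, and the refined bounds $\alpha_j$ for $z=u_j$ obtained from a common pair $(W,Y)$, satisfy*
$$\alpha^2\ge\frac{\dim_L(A)}m,\qquad \sum_{j=1}^m\alpha_j^2\ge\dim_L(A).$$

*Proof.* The first inequality follows from Remark 1 and Theorem 1. For the second, let $(\lambda_j,\mu_j)$ be the constants used for $u_j$. Normalize as in Remark 1, using the pair with the smallest ratio $\mu_i/\lambda_i$. Then $Z_{jj}\le(\mu_j/\lambda_j)\alpha_j\lambda_j\le\alpha_j^2$ for every $j$, and Theorem 1 applies. ∎

Under limits $|u_j|\le\bar u_j$, the tightened input set is therefore empty as soon as $\bar w^2\dim_L(A)>\sum_j\bar u_j^2$.

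If $\operatorname{tr}A=0$, then $\operatorname{vol}_n(\Phi)=1$, so $\dim_L(A)=n$ on every nominal family. This covers frictionless mechanical systems driven by generalized forces, written in canonical coordinates. With $N$ degrees of freedom and one actuator, any RCCM reserves at least $\sqrt{2N}\,\bar w$.

## V. Comparison With High-Gain Feedback

The dimension factor is not needed by the plant. The argument below is the classical high-gain treatment of matched disturbances (see, e.g., [24]), adapted to a contraction metric.

**Theorem 4.** *Let $B_w=B$ have full column rank on a compact set $\mathcal X$. Suppose (3) holds, for some output and with smooth $W,Y$, on a compact set $\mathcal X\times\mathcal U\times\mathcal W$. For every $\varepsilon,\bar w>0$ there is a smooth controller $u=u^\star+k(x,x^\star)$ with the following property.*

*Consider any nominal trajectory for which the ball of radius $\varepsilon\bar w$ around $x^\star(t)$ lies in $\mathcal X$, and the ball of radius $(1+\varepsilon)\bar w$ around $u^\star(t)$ lies in $\mathcal U$. If $x(0)=x^\star(0)$, both $w$ and $w^\star$ take values in $\mathcal W$, and $\|w-w^\star\|\le\delta\le\bar w$, then at all times*
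$$\|x-x^\star\|\le\varepsilon\delta,\qquad \|u-u^\star\|\le(1+\varepsilon)\delta .$$

*Proof.* Put $e=x-x^\star$, $\tilde w=w-w^\star$, $M=W(x)^{-1}$, $K=Y(x)M$ and $B_\star=B(x^\star)$. For a gain $\gamma>0$, define
$$N=B_\star^\top MB_\star,\qquad L=N^{-1}B_\star^\top M,\qquad s=Le,\qquad k=Ke-\gamma s .$$
As long as $(x,u)\in\mathcal X\times\mathcal U$, both $\dot x$ and $\dot x^\star$ are bounded independently of $\gamma$, and
$$\dot e=(A+BK)e+B_\star(\tilde w-\gamma s)+O(\|e\|^2),$$
where $A$ and $B$ are evaluated at the actual $(x,u,w)$. By (3), the function $V=e^\top Me$ satisfies
$$\dot V\le-\lambda V+c\|e\|^3+2s^\top N(\tilde w-\gamma s)\le-\lambda V+c\|e\|^3+c\,\delta^2/\gamma .$$
So $\|e\|\le c\,\delta/\sqrt\gamma$, as long as $\|e\|$ stays below a small constant independent of $\gamma$.

Since $LB_\star=I$ and $\dot L$ is bounded, $\dot s=-\gamma s+\tilde w+O(\|e\|)$. As $s(0)=0$, it follows that $\|k\|\le(1+c/\sqrt\gamma)\,\delta$. For large $\gamma$, these bounds on $e$ and $k$ lie strictly inside the region in which they were derived. By continuity they hold for all time. ∎

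On every plant covered by Theorem 4, the input radius certified by (3) is thus at least $\sqrt{\dim_L(A)/m}\,/(1+\varepsilon)$ times an achievable radius. The gap is real whenever $\dim_L(A)>m$.

## VI. Examples

### A. The benefit of a variable rate

Take (22) with $m=1$, $G=1$ and $n\ge2$, and let $R>n$. Choose $h$ to vanish at $0$ and at $(1,0,\dots,0)$, so that both points are equilibria with $u^\star=w^\star=0$. Their Jacobians are companion matrices. We may therefore choose the gradients of $h$ so that the two spectra are
$$\{R,-R^2,\dots,-R^2\}\qquad\text{and}\qquad\{-1,\dots,-1\}.$$
Let $\Omega$ consist of these two points. Assumption 1 holds and $\dim_L(A)=1+1/R$. By Theorem 2, a state-dependent rate certifies gains arbitrarily close to $\sqrt{1+1/R}$.

For a constant rate, apply (6) with $d=1$ at the first point and $d=n$ at the second. Letting $T\to\infty$ gives
$$\alpha^2\ge\max\{1+2R/\lambda,\ n(1-2/\lambda)\}\ge n-n^2/R,$$
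where the last step separates the cases $\lambda\le2R/n$ and $\lambda>2R/n$. As $R\to\infty$, a variable rate improves on every solution of (3) by a factor that approaches at least $\sqrt n$.

### B. Planar VTOL vehicle

The vehicle of [1] has $n=6$ and $\operatorname{tr}A=0$. For disturbances added to the two rotor thrusts, Corollary 1 gives $\alpha_1^2+\alpha_2^2\ge6$.

The wind considered in [1] is unmatched, but Theorem 1 still applies. At hover, with gravitational acceleration $g_0$,
$$\dot\delta_{p_x}=\delta_{v_x},\qquad \dot\delta_{v_x}=-g_0\delta_\phi+\delta_w .$$
Take $z=\phi$ and $\Delta=g_0$, and let $L$ select $(p_x,v_x)$. Then (5) holds with $A_0$ a double integrator, whose Lyapunov dimension is $2$. Every RCCM valid at hover therefore has a roll bound
$$\alpha_\phi\ge\sqrt2/g_0 .$$
To first order, balancing a steady unit wind takes a roll angle of only $1/g_0$.

### C. 3D quadrotor

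With yaw omitted, the quadrotor of [1] has nine states and the inputs $(\dot\tau,\dot\phi,\dot\theta)$, where $\tau$ is the normalized thrust. Suppose first that the disturbances are added to these inputs. In position, velocity and acceleration coordinates, the model has the form (22) with $\kappa=3$. At hover, $\dim_L(A)=9$. By Theorem 3, the infimum of $\alpha$ in (3) for $z=u$ is exactly $\sqrt3$, on any compact part of the flight envelope that contains hover.

Now consider wind, and a metric that depends only on $(\tau,\phi,\theta)$, as in [1]. At $u=0$ we have $\dot W=0$, so Theorem 1 applies to the LTI system obtained by freezing (2) at any such point. With $e=(0,\cos\phi,\sin\phi)^\top$,
$$e^\top\ddot\delta_p=\tau\cos\theta\;\delta_\phi+e^\top\delta_w .$$
Take $z=\phi$, $\Delta=-\tau\cos\theta\,e$ and $L\delta_x=(e^\top\delta_p,\ e^\top\dot\delta_p)$. Again $A_0$ is a double integrator, so $\alpha_\phi\ge\sqrt2/(\tau\cos\theta)$.

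The envelope in [1] contains $\tau=g_0/2$ and $\theta=60^\circ$, which gives $\alpha_\phi\ge4\sqrt2/g_0$. For wind accelerations of $1\ \mathrm{m/s^2}$, no such metric, of any polynomial degree, certifies a roll tube narrower than $\pm33^\circ$ on that envelope. This is $\sqrt2$ times the first-order roll deviation that balances a steady wind at the same point.

## VII. Conclusion

Under matched disturbances, the Lyapunov dimension of the nominal motion bounds the input tube of every RCCM from below. With controllable linearizations and a variable rate, it is the exact infimum of the peak sum of squared semi-axes, and the corresponding tubes hold for small disturbances. A variable rate can improve on the conditions of [1] by a factor approaching $\sqrt n$. Going below the dimension bound requires a different kind of certificate, such as the two-stage estimate in Theorem 4.

Two questions remain open. One is the exact optimal Euclidean radius with several inputs. The other is the exact value when a single metric, depending only on the state, must serve all nominal inputs.
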